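\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]

\DeclareMathOperator{\interior}{int}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE On Solving the Linear Bellman Equation Without Knowing the Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal control of a linear operator on an invariant cone has a linear value function when each Bellman minimization has a least element in the order of the dual cone. This paper shows that the same property suffices for efficient solution. Consider a stabilizable problem of dimension $d$ with strictly positive costs, given by a routine for one exact Bellman step and a bound $\kappa$ on its conditioning. A policy within a factor $1+\varepsilon$ of optimal from every initial state is found in a number of steps polynomial in $d$, $\log\kappa$ and $\log(1/\varepsilon)$. The running time is polynomial if the routine has rational output and runs in polynomial time. No description of the cone is used, so the result also covers intractable cones, as illustrated by an exactly solvable fourth-moment problem. Further, under the total order condition of Ohlin, Pates and Arcak with $n$ blocks, the problem reduces on any proper cone to a generalized Stochastic Shortest Path problem with $n$ states.
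\end{abstract}

\section{Introduction}

\noindent
Does an explicit Bellman equation guarantee an efficient algorithm? The classical instances suggest that it does. The Stochastic Shortest Path problem (SSP) \cite{bertsekas91} reduces to a linear program, the Linear-Quadratic Regulator (LQR) \cite{kalman60} to a Riccati equation, and Linearly solvable Markov Decision Processes (LDP) \cite{todorov06} to a linear equation. In each case the state can be taken to evolve linearly in a cone, with an optimal cost that is linear in the state.

This structure is studied for positive systems in \cite{rantzer22}, for general proper cones in \cite{pates24}, for semilinear dynamics on the orthant in \cite{li25}, and for risk-sensitive costs in \cite{alahdab26}. Ohlin, Pates and Arcak \cite{ohlin25}, whose formulation we adopt, give a total order condition under which the Bellman equation splits into independent minimizations. They ask which control problems admit efficient algorithms, and propose higher-order moments as a source of new examples.

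On a general cone, the available methods do not turn the explicit equation into a polynomial algorithm. Value iteration needs of the order of $\kappa$ steps already for the scalar equation $\lambda=1+(1-1/\kappa)\lambda$, which is exponential in the length of the data. Policy iteration can take exponentially many steps on the orthant \cite{fearnley10,hollanders12}. The convex programs of \cite{pates24,li25} impose an inequality in the order of a dual cone, and solving them requires access to that cone. This is a real restriction for the extension proposed in \cite{ohlin25}. For fourth moments the dual cone consists of the nonnegative quartic forms, and deciding membership is co-NP-hard \cite{murty87}.

We show that it is enough for the cone to exist. The algorithm need not test membership in it, or be told which cone it is. To our knowledge, no polynomial bound was previously known in this generality. The contributions are the following, in the order in which they appear:
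\begin{itemize}
\item An algorithm that solves any stabilizable problem with the least element property to relative accuracy $\varepsilon$, given a condition bound $\kappa$. It uses $\mathrm{poly}(d,\log\kappa,\log(1/\varepsilon))$ Bellman steps and no other information.
\item An exactly solvable fourth-moment problem for a class of linear systems with structured multiplicative noise.
\item A reduction of every stabilizable problem satisfying the condition of \cite{ohlin25} to a generalized SSP with one state per block, whatever the cone and its dimension.
\end{itemize}

Several ingredients are borrowed. Extracting a convex combination from a run of the ellipsoid method is a standard device \cite{gls88,papadimitriou08,nemirovski10}, and nested runs are used to avoid an intractable convex set in \cite{daskalakis25}. Our two determinant updates are modeled on Karmarkar's rescaling \cite{karmarkar84} and on the method of simplices \cite{yamnitsky82}. The new element is that evaluating a mixture of greedy policies, with a suitable discount, supplies the information that a separation routine for the cone would otherwise give. The reduction to SSP has a precedent on the orthant in \cite{ohlin24}, and is related to the theory of hidden Minkowski matrices \cite{morris89}.

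Section~II defines the problem and the computational model. Section~III states and proves Theorem~\ref{th:main}, and Section~IV applies it to examples. The reduction to SSP is given in Section~V, and Section~VI concludes.

\subsection{Notation}
\noindent
A cone $\X\subset\R^d$ is \textit{proper} if it is closed, convex, pointed and solid. Its dual $\X^*=\{\lambda:\ip{\lambda}{x}\ge0\ \forall x\in\X\}$ is then proper too. We write $\lambda\preceq\mu$ if $\mu-\lambda\in\X^*$. The \textit{least element} of a set is a member that is $\preceq$ all members. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, the spectral radius is $\rho(\cdot)$, the unit vectors are $e_i$, and $\one=\sum_ie_i$.

If a linear map $M$ preserves $\X^*$, then
\begin{equation}\label{eq:stein}
\lambda\in\X^*,\quad \lambda-M\lambda\in\interior\X^*\quad\implies\quad\rho(M)<1.
\end{equation}
Indeed, $\lambda$ is then interior and $M\lambda\preceq\theta\lambda$ for some $\theta\in(0,1)$, so $M^t\to0$.

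\section{Problem setup}

\noindent
Let $\X\subset\R^d$ be a proper cone and $\Pol$ a set of policies. Each $P\in\Pol$ has a linear operator $\A_P$ with $\A_P\X\subseteq\X$ and a cost vector $h(P)\in\interior\X^*$. The problem of \cite{ohlin25} is
\begin{equation}\label{eq:optprob}
\begin{aligned}
\underset{P\in\Pol}{\textnormal{Minimize}}&\;\;\;\sum_{t=0}^\infty\ip{h(P)}{x(t)}\\
\textnormal{subject to}&\;\;\;x(t+1)=\A_Px(t),\;\;x(0)=x_0\in\X.
\end{aligned}
\end{equation}
Put $T_P\lambda=h(P)+\A_P^*\lambda$. A policy is \textit{stabilizing} if $\rho(\A_P)<1$. Its cost is then $\ip{\lambda_P}{x_0}$, where $\lambda_P$ is the fixed point of $T_P$. \emph{We assume throughout that a stabilizing policy exists.} None needs to be known.

\begin{assumption}\label{as:least}
For each $\lambda\in\X^*$, the set $\{T_P\lambda:P\in\Pol\}$ has a least element $T\lambda$.
\end{assumption}

A policy attaining $T\lambda$ is called \textit{greedy} at $\lambda$. The operator $T$ is monotone and concave on $\X^*$ with respect to $\preceq$. With $s=T0\in\interior\X^*$, concavity gives
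\begin{equation}\label{eq:slack}
T(\theta\lambda)\succeq\theta\,T\lambda+(1-\theta)s,\qquad 0\le\theta\le1.
\end{equation}
The condition used in \cite{ohlin25} is the following special case.

\begin{assumption}\label{as:total}
The policies are tuples $P=(a_1,\dots,a_n)$ in a product $\Pol_1\times\dots\times\Pol_n$ of compact sets, and $T_P=\sum_iT_{i,a_i}$ for affine maps $T_{i,a}$ that depend continuously on $a$. For each $i$ and each $\lambda\in\X^*$, the set $\{T_{i,a}\lambda:a\in\Pol_i\}$ is totally ordered.
\end{assumption}

\begin{remark}\label{rem:scalar}
Fix $x^\circ\in\interior\X$. In a totally ordered set, a minimizer of $\ip{\cdot}{x^\circ}$ is the least element. Assumption~\ref{as:total} therefore implies Assumption~\ref{as:least}, and a greedy policy is obtained from $n$ scalar minimizations.
\end{remark}

\subsection{The Bellman equation}
\noindent
Call $\lambda\in\X^*$ a \textit{subsolution} if $\lambda\preceq T\lambda$, and a \textit{supersolution} if $T\lambda\preceq\lambda$. The subsolutions form a convex set. The next statement is in essence contained in \cite{pates24,ohlin25}. We include a proof because $\Pol$ need not be compact here.

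\begin{proposition}\label{pr:basic}
Under Assumption~\ref{as:least}, there is a stabilizing $P_*$ that is optimal for every $x_0\in\X$, and $\lambda_*=\lambda_{P_*}$ satisfies $\lambda_*=T\lambda_*\succeq s$. Every subsolution is $\preceq\lambda_*$. If $P$ is greedy at a supersolution $\lambda$, then $P$ is stabilizing and $\lambda_*\preceq\lambda_P\preceq\lambda$.
\end{proposition}

\begin{proof}
The iterates $T^t0$ increase, and $T^t0\preceq T_P^t0$ for all $P$. Since some $P$ is stabilizing, they converge to a vector $\lambda_*\succeq s$, and $\ip{\lambda_*}{x_0}$ is a lower bound on the cost of every policy. Concavity makes $T$ continuous on $\interior\X^*$, so $T\lambda_*=\lambda_*$.

If $P$ is greedy at a supersolution $\lambda$, then $\lambda-\A_P^*\lambda\succeq h(P)$. Thus $P$ is stabilizing by \eqref{eq:stein}, and iterating $T_P$ gives $\lambda_P\preceq\lambda$. Taking $\lambda=\lambda_*$ yields $P_*$. Finally, a subsolution satisfies $\lambda\preceq T_{P_*}^t\lambda\to\lambda_*$.
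\end{proof}

\subsection{The computational model}
\noindent
A \textit{Bellman step} is a call to a routine which, given $\lambda\in\X^*$, returns a greedy policy $P$ and the coefficients of $T_P$. This is the improvement step of policy iteration. Nothing is assumed about the routine outside $\X^*$, not even that it reports an error.

A \textit{condition bound} is a positive integer $\kappa$ such that
\begin{equation}\label{eq:kappa}
\begin{aligned}
|y|\le1/\kappa&\implies s+y\in\X^*,\\
0\preceq y\preceq\lambda_*&\implies|y|\le\kappa.
\end{aligned}
\end{equation}
Such a bound exists, since $s$ is interior and order intervals are bounded. For example, in a Markov decision process with $d$ states, stage costs in $[1,C]$ and discount factor $\gamma$, any integer $\kappa\ge\sqrt d\,C/(1-\gamma)$ will do. As $s\preceq\lambda_*$, \eqref{eq:kappa} relates the norm to the order by
\begin{equation}\label{eq:compare}
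\begin{gathered}
-\kappa|y|\,s\preceq y\preceq\kappa|y|\,s,\\
-Cs\preceq y\preceq Cs\implies|y|\le3C\kappa.
\end{gathered}
\end{equation}

\section{Main Result}

\noindent
The following theorem shows that the infinite-horizon problem is at most polynomially harder than a single Bellman step.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:least} hold and let some policy be stabilizing. There is a deterministic algorithm which, given only $d$, a condition bound $\kappa$, an accuracy $\varepsilon\in(0,1)$ and access to Bellman steps, returns a stabilizing $P\in\Pol$ with
\begin{equation}\label{eq:goal}
\lambda_*\preceq\lambda_P\preceq(1+\varepsilon)\lambda_*.
\end{equation}
It has the following properties:
\begin{itemize}
\item[($i$)] All Bellman steps are taken at points of $\X^*$, and their number is polynomial in $d$, $\log\kappa$ and $\log(1/\varepsilon)$.
\item[($ii$)] If the routine returns rational coefficients in polynomial time at rational points of $\X^*$, then the whole algorithm runs in polynomial time.
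\end{itemize}
\end{theorem}

\quad

The algorithm keeps $d$ vectors that are known to lie in $\X^*$ and whose sum is a subsolution. It searches inside the simplicial cone that they span. Each round either solves the problem or increases their determinant, and the determinant is bounded.

We may take $\varepsilon$ to be a power of two. Set
\begin{equation*}
\delta=\frac1{64d},\quad\tau=\frac{\varepsilon\delta}2,\quad\Delta=(2d\kappa)^{-d},\quad\eta=\frac{\delta^2\Delta}{48d^2\kappa^d}.
\end{equation*}
A quantity is \textit{moderate} if its magnitude is at most $2^q$ for a fixed polynomial $q$ in $d$, $\log\kappa$ and $\log(1/\varepsilon)$. All such bounds below can be computed in advance.

A \textit{frame} is an invertible matrix $U$ whose columns lie in $\X^*$ and for which $U\one$ is a subsolution. By Proposition~\ref{pr:basic}, each column $u_i$ satisfies $0\preceq u_i\preceq\lambda_*$. Hence
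\begin{equation}\label{eq:detbound}
|u_i|\le\kappa,\qquad|\det U|\le\kappa^d.
\end{equation}
The frame is \textit{strict} if $|\det U|\ge\Delta/2$ and $T(U\one)\succeq U\one+\eta s$. In that case $U^{-1}$ is moderate by Cramer's rule.

To work \textit{in the coordinates of a frame} means to replace each vector $\lambda$ by $U^{-1}\lambda$, keeping all symbols. In these coordinates $\X^*$ contains the nonnegative orthant and $\one$ is a subsolution. For a strict frame, \eqref{eq:kappa} and \eqref{eq:compare} remain valid with a moderate constant in place of $\kappa$.

The first lemma is a standard consequence of the ellipsoid method, compare \cite{papadimitriou08,nemirovski10}.

\begin{lemma}\label{lem:cut}
Let $Z=[-R,R]^d$ with $R\ge1/2$, and let $G\ge1$. Suppose that a procedure, given $z\in Z$, either aborts or returns an affine function $f$ with $|\nabla f|\le G$ and $f(z)\ge0$. After $\mathrm{poly}(d,\log(RG/\tau))$ calls, at rational points of polynomial length, either the procedure has aborted or a linear program yields a convex combination of the returned functions that is at least $-\tau$ on $Z$.
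\end{lemma}

\begin{proof}
We use the central-cut ellipsoid method \cite[Thm.~3.2.1]{gls88}, started from a ball containing $Z$. At each center it receives a half-space with that center on the boundary. It produces an ellipsoid of volume less than a prescribed $V$ that contains the intersection of the ball with these half-spaces. The number of centers and their lengths are polynomial in $d$, $\log(2R)$ and $\log(1/V)$.

At a center outside $Z$, cut parallel to a violated facet. At a center $z\in Z$, call the procedure and keep $\{f\le f(z)\}$. (If $f$ is constant, it is itself the required combination.) Every cut keeps the set $Z'$ of points of $Z$ at which all returned functions $f_k$ are nonpositive.

Take $V=(\tau/(dG))^d$. If $\max_kf_k<-\tau$ at some point of $Z$, then $Z'$ contains a cube of side $\tau/(dG)$, which is impossible. So $\max_kf_k\ge-\tau$ on $Z$, and linear programming duality gives the weights.
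\end{proof}

The second lemma gives two ways to enlarge a frame.

\begin{lemma}\label{lem:grow}
In the coordinates of a frame, suppose we are given either
\begin{itemize}
\item[($i$)] a subsolution $\one+w$ with $|w|_\infty\le1$ and $\one^\top w\ge\delta$, or
\item[($ii$)] a nonzero $z\in\X^*$ with $\one^\top z\le|z|_\infty/(4d)$.
\end{itemize}
Then we can compute a frame whose determinant is larger in magnitude by a factor of at least $1+\delta^2/(4d)$.
\end{lemma}

\begin{proof}
Put $\theta=\delta/(2d)$. We have $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. So any $d$ or fewer numbers $w_i\in[-1,1]$ with sum at least $\delta$ satisfy
\begin{equation}\label{eq:product}
\prod_i(1+\theta w_i)\ge e^{\theta\delta-d\theta^2}\ge1+\frac{\delta^2}{4d}.
\end{equation}
In case ($i$), take the columns $(1+\theta w_i)e_i$. Their sum is a convex combination of the subsolutions $\one$ and $\one+w$, and \eqref{eq:product} bounds the determinant.

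In case ($ii$), scale $z$ so that $|z|_\infty=1$ and let $z_j$ be its largest entry. Since $\X^*$ is pointed and contains the orthant, $z_j>0$. If $z_j\ge1/(2d)$, then $\sum_{i\ne j}z_i\le-1/(4d)$. Otherwise another entry equals $-1$, and $\sum_{i\ne j}z_i\le-1/2$. In both cases this sum is at most $-\delta$. Take the columns
\begin{equation*}
(1-\theta z_i)e_i\;\;(i\ne j),\qquad(1-\theta z_j)e_j+\theta z.
\end{equation*}
They lie in $\X^*$ and sum to $\one$. Their determinant is $\prod_{i\ne j}(1-\theta z_i)$, to which \eqref{eq:product} applies.
\end{proof}

The third lemma is the main step. The vectors $x$ in its proof play the role of states, but they are not required to lie in $\X$.

\begin{lemma}\label{lem:test}
In the coordinates of a strict frame, and for any level $v\in[0,2\delta]$, polynomially many Bellman steps in $\X^*$ suffice to find one of the following:
\begin{itemize}
\item[(a)] a subsolution $\one+w$ with $|w|_\infty\le1$ and $\one^\top w\ge v-2\tau$;
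\item[(b)] a vector $z\in\X^*$ with $|z|_\infty\ge1/4$ and $\one^\top z\le v+2\tau$;
\item[(c)] a supersolution $\one+z$ with $\one^\top z\le v+2\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\W=[-1/2,1/2]^d$. Bellman steps are taken only at points $\one+w$ with $w\in\W$, and these lie in $\X^*$. For such a point, $e_i/2\preceq\one+w\preceq2\lambda_*$, while $T(2\lambda_*)\preceq2\lambda_*$ by \eqref{eq:slack}. A greedy policy therefore satisfies
\begin{equation*}
0\preceq h(P)\preceq2\lambda_*,\qquad0\preceq\A_P^*e_i\preceq4\lambda_*.
\end{equation*}
So all returned coefficients are moderate.

Call a pair $(w,g)\in\W\times\R^d$ \textit{valid} if
\begin{equation*}
T(\one+w)\succeq\one+w+g.
\end{equation*}
By concavity, the valid pairs form a convex set. Put $R=2d^2\kappa^2/\tau$. For a given $x\in[-R,R]^d$, Steps 1 to 3 either reach (b) or (c), or produce a valid pair with moderate $g$ and
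\begin{equation}\label{eq:pair}
\one^\top w+\ip gx\ge v.
\end{equation}
Step 4 combines such pairs to obtain (a).

\textit{Step 1: a mixture of policies.} Apply Lemma~\ref{lem:cut} on $\W$ to the following procedure. Given $w$, find a greedy $P$ at $\one+w$ and form the affine map $g_P(w')=T_P(\one+w')-(\one+w')$. The pair $(w,g_P(w))$ is valid. If it satisfies \eqref{eq:pair}, abort with this pair. Otherwise return the function
\begin{equation*}
w'\mapsto v-\one^\top w'-\ip{g_P(w')}x,
\end{equation*}
which is positive at $w$ and has a moderate gradient.

If the procedure never aborts, we obtain a convex combination $\bar T\lambda=\bar h+M\lambda$ of the maps $T_P$ such that
\begin{equation}\label{eq:mix}
\one^\top w+\ip{\bar T(\one+w)-(\one+w)}x\le v+\tau
\end{equation}
for all $w\in\W$. The map $M$ is moderate and preserves $\X^*$, and $\bar T\lambda\succeq T\lambda$ on $\X^*$. Since the frame is strict,
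\begin{equation*}
r:=\bar T\one-\one\succeq\eta s.
\end{equation*}

\textit{Step 2: a discount factor.} For $\gamma\in[0,1]$ with $\gamma\rho(M)<1$, the matrix $N_\gamma=(I-\gamma M)^{-1}$ preserves $\X^*$. Define
\begin{equation*}
z_\gamma=\gamma N_\gamma r\in\X^*,\quad\text{so that}\quad z_\gamma=\gamma(r+Mz_\gamma).
\end{equation*}
Call $\gamma$ \textit{low} if $\gamma\rho(M)<1$ and $|z_\gamma|_\infty<1/4$. Call it \textit{high} if $\gamma\rho(M)\ge1$ or $|z_\gamma|_\infty>1/2$. These properties are decided by linear algebra, since $\gamma\rho(M)<1$ holds exactly when $Y-\gamma^2MYM^\top=I$ has a unique solution and this solution is positive definite.

If $\gamma=1$ is not high, choose it. Otherwise bisect between the low value $0$ and the high value $1$ until a value is found that is neither low nor high.

To bound the number of bisections, let $\gamma$ be low. Then
\begin{equation*}
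0\preceq\eta N_\gamma s\preceq N_\gamma r=r+Mz_\gamma,
\end{equation*}
and the right-hand side is moderate. Since $N_\gamma$ preserves the order, \eqref{eq:compare} shows that $N_\gamma$ is moderate. Hence there is a moderate $C$ such that, for $0\le\gamma'-\gamma\le1/C$, the series
\begin{equation*}
(I-\gamma'M)^{-1}=\sum_{k=0}^\infty\big((\gamma'-\gamma)N_\gamma M\big)^kN_\gamma
\end{equation*}
converges and $|\gamma'(I-\gamma'M)^{-1}r-z_\gamma|_\infty\le1/4$. Its sum preserves $\X^*$, so \eqref{eq:stein} applied to $(I-\gamma'M)^{-1}r$ gives $\gamma'\rho(M)<1$. No such $\gamma'$ is high, and the bisection ends after polynomially many steps.

We now have $z=z_\gamma\in\X^*\cap\W$, with $\gamma=1$ or $|z|_\infty\ge1/4$.

\textit{Step 3: a valid pair.} The residual of the mixture at $\one+z$ is
\begin{equation*}
c:=\bar T(\one+z)-(\one+z)=(1-\gamma)(r+Mz).
\end{equation*}
It is moderate and lies in $\X^*$.

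Suppose that $\one^\top z\le v+2\tau$. If $\gamma=1$, then $c=0$, so $\one+z$ is a supersolution and we have (c). If $\gamma<1$, we have (b).

Suppose instead that $\one^\top z>v+2\tau$. Then \eqref{eq:mix} at $w=z$ gives $\ip cx<-\tau$. The pair $(0,-c/\tau)$ is valid because $T\one\succeq\one$ and $c\in\X^*$. It satisfies \eqref{eq:pair} because $v\le1$.

\textit{Step 4: a subsolution.} Apply Lemma~\ref{lem:cut} on $[-R,R]^d$. Given $x$, run Steps 1 to 3, and abort if (b) or (c) is reached. Otherwise return $x'\mapsto\one^\top w+\ip g{x'}-v$ for the pair found.

If this procedure never aborts, a convex combination of the pairs is a valid pair $(\bar w,\bar g)$ with
\begin{equation*}
\one^\top\bar w-R\sum_i|\bar g_i|\ge v-\tau.
\end{equation*}
In particular, $\sum_i|\bar g_i|\le d/R$. In the original coordinates $\bar g$ has norm at most $\kappa d/R$ by \eqref{eq:detbound}. Hence \eqref{eq:compare} gives $\bar g\succeq-\sigma s$, where $\sigma=\kappa^2d/R=\tau/(2d)$. Define $w$ by $\one+w=(1-\sigma)(\one+\bar w)$. By \eqref{eq:slack},
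\begin{equation*}
T(\one+w)\succeq\one+w+(1-\sigma)\bar g+\sigma s\succeq\one+w.
\end{equation*}
Moreover $|w|_\infty\le1$ and $\one^\top w\ge\one^\top\bar w-3d\sigma/2\ge v-2\tau$. This is (a).
\end{proof}

We can now prove Theorem~\ref{th:main}.

\begin{proof}
\textit{Initialization.} A Bellman step at $0$ gives $s$. Choose signs $\sigma_i=\pm1$ with $\sigma_is_i\ge0$, and let $U$ have the columns $(s+\sigma_ie_i/\kappa)/(2d)$. By \eqref{eq:kappa}, each column lies between $0$ and $s/d$, so $U\one\preceq s\preceq T(U\one)$. Thus $U$ is a frame, with
\begin{equation*}
|\det U|=\Delta\Big(1+\kappa\sum_i|s_i|\Big)\ge\Delta.
\end{equation*}
The algorithm proceeds in rounds. Each starts from a frame with $|\det U|\ge\Delta$ and consists of a rounding and a search.

\textit{Rounding.} Replace each column $u_i$ by a nearest point $u_i'$ to $(1-2\eta)u_i+\eta s/(2d)$ on the grid of mesh $\eta/(2d^2\kappa)$. Then
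\begin{equation*}
u_i'=(1-2\eta)u_i+\frac\eta{2d}(s+y_i),\qquad|y_i|\le1/\kappa,
\end{equation*}
and the last term lies between $0$ and $\eta s/d$. So $u_i'\in\X^*$, and monotonicity and \eqref{eq:slack} give
\begin{equation*}
T(U'\one)\succeq(1-2\eta)U\one+2\eta s\succeq U'\one+\eta s.
\end{equation*}
The old and new columns have norm at most $\kappa$, and $|u_i'-u_i|\le3\eta\kappa$. Exchanging them one at a time and using Hadamard's inequality,
\begin{equation}\label{eq:loss}
|\det U'-\det U|\le3d\eta\kappa^d=\frac{\delta^2}{16d}\,\Delta.
\end{equation}
Hence $U'$ is a strict frame. We work in its coordinates for the rest of the round.

\textit{Search.} Whenever Lemma~\ref{lem:test} gives outcome (b), we have $\one^\top z\le3\delta\le|z|_\infty/(4d)$. We then apply Lemma~\ref{lem:grow}($ii$) and end the round.

First use the level $v=2\delta$. Outcome (a) gives $\one^\top w\ge\delta$, so we apply Lemma~\ref{lem:grow}($i$) and end the round.

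In the remaining case, (c) holds at level $2\delta$, while (a) holds at level $0$ with $w=0$. Bisect on $v$. Unless (b) occurs, this gives a subsolution $\one+w$ and a supersolution $\one+z$ at levels that differ by at most $\tau$. By Proposition~\ref{pr:basic},
\begin{equation*}
\one+w\preceq\lambda_*\preceq\one+z.
\end{equation*}
The gap $y=z-w$ therefore lies in $\X^*$, and $\one^\top y\le5\tau$.

If $|y|_\infty\ge20d\tau$, apply Lemma~\ref{lem:grow}($ii$) to $y$ and end the round. Otherwise $y\preceq20d\tau\one\preceq\varepsilon\lambda_*$. In that case return a greedy policy $P$ at $\one+z$. By Proposition~\ref{pr:basic}, it is stabilizing and
\begin{equation*}
\lambda_*\preceq\lambda_P\preceq\one+z\preceq\lambda_*+y\preceq(1+\varepsilon)\lambda_*,
\end{equation*}
which is \eqref{eq:goal}.

\textit{Complexity.} By \eqref{eq:loss} and Lemma~\ref{lem:grow}, each round that does not return multiplies $|\det U|$ by at least
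\begin{equation*}
\Big(1-\frac{\delta^2}{16d}\Big)\Big(1+\frac{\delta^2}{4d}\Big)\ge1+\frac{\delta^2}{8d}.
\end{equation*}
In view of \eqref{eq:detbound}, there are $O(d^4\log(2d\kappa))$ rounds. Each uses Lemma~\ref{lem:test} $O(\log(2/\varepsilon))$ times. This proves ($i$).

For ($ii$), the rounded frames are bounded and lie on a fixed grid, so they have polynomial length. The same holds for the ellipsoid centers and the bisection points. Thus all arguments of Bellman steps except the last have polynomial length, and so do the answers. Every other quantity in a round, including that last argument, is obtained from these by linear programs, linear equations and explicit formulas, nested to a fixed depth. Hence each round takes polynomial time.
\end{proof}

\begin{corollary}
Let Assumption~\ref{as:total} hold with finite sets $\Pol_i$, and let some policy be stabilizing. Given rational maps $T_{i,a}$, a rational point $x^\circ\in\interior\X$ and a condition bound $\kappa$ in binary, an exactly optimal policy can be found in polynomial time.
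\end{corollary}

\begin{proof}
Bellman steps take polynomial time by Remark~\ref{rem:scalar}. By Cramer's rule, distinct vectors $\lambda_P$ are at least $2^{-L}$ apart, with $L$ polynomial in the input length. By \eqref{eq:kappa} and \eqref{eq:goal}, $|\lambda_P-\lambda_*|\le\varepsilon\kappa$. It suffices to take $\varepsilon<2^{-L}/\kappa$.
\end{proof}

\begin{remark}
Theorem~\ref{th:main} is also a statement about fixed points. Let $F$ be a monotone and concave map of a proper cone into its interior, differentiable on a neighborhood of the cone and with a fixed point in the cone. Its tangent maps form a set of policies that satisfies Assumption~\ref{as:least} with $T=F$. Given a condition bound, the fixed point can therefore be approximated with polynomially many evaluations of $F$ and its Jacobian.
\end{remark}

\section{Examples}

\noindent
The first example places the classical problems under the two assumptions. The second lives on an intractable cone.

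\subsection{Linear and quadratic cost}

\noindent
In SSP and LDP, the cone is the orthant and the action in state $i$ affects only the $i$th entry of $T_P\lambda$. With positive costs, Assumption~\ref{as:total} holds.

For LQR with $Q,R\succ0$, the cone is the semidefinite cone and
\begin{equation*}
T_K\lambda=Q+K^\top RK+(A+BK)^\top\lambda(A+BK).
\end{equation*}
Completing the square shows that $K=-(R+B^\top\lambda B)^{-1}B^\top\lambda A$ is greedy, so Assumption~\ref{as:least} holds. These cones are tractable, and here Theorem~\ref{th:main} only shows that one algorithm serves all three problems.

\begin{remark}
In \cite{ohlin25}, LQR is presented as an instance of Assumption~\ref{as:total}. The sets in that decomposition are translates of $\{kk^\top:k\in\R^m\}$, where $m$ is the number of states. They have least elements, but for $m\ge2$ they are not totally ordered, since $e_1e_1^\top$ and $e_2e_2^\top$ are incomparable. That example is thus covered by Assumption~\ref{as:least}, and Section~V does not apply to it.
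\end{remark}

\subsection{Fourth moments}

\noindent
Let $y\in\R^m$ be the state and $u\in\R$ the input, and write $\zeta=(y,u)$. For $b\in\R^m$, define the quartic form
\begin{equation*}
q_b(y,u)=(|y|^2+u^2)^2-4\,b^\top y\,\big(u^3/3+u|y|^2\big).
\end{equation*}
It is affine in $b$, and
\begin{equation}\label{eq:dq}
\partial_uq_b=4(|y|^2+u^2)(u-b^\top y).
\end{equation}
Up to terms without $u$, it is a Bregman divergence between $b^\top y$ and $u$. The construction uses the fact that averages of such divergences are minimized at the mean \cite{banerjee05}.

For small $b$ there is a bounded random vector $c$ with $\mathbb E(c^\top\zeta)^4=q_b(\zeta)$, by a classical argument on sums of powers \cite{reznick92}. Consider the map $g\mapsto\int_{|c|=1}g(c)(c^\top\zeta)^4\,dc$ on quartic forms. Fourth powers span the quartic forms, so a form in its kernel is orthogonal to itself on the sphere. The map is therefore bijective. The preimage of $q_0=|\zeta|^4$ is a positive multiple of $|c|^4$. For small $b$ the preimage of $q_b$ is thus positive on the sphere, and it provides the density of $c$ after scaling.

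Fix small vectors $b_1,\dots,b_l$ with corresponding random vectors $c_j$, as well as vectors $v_j\in\R^m$ and a matrix $A$. Consider the linear system with multiplicative noise, independent over time,
\begin{equation*}
y(t+1)=\begin{cases}Ay(t)&\text{with probability }\pi_0,\\ v_j\,c_j^\top\zeta(t)&\text{with probability }\pi_j,\end{cases}
\end{equation*}
and with stage cost $|\zeta|^4$. Under linear feedback, the fourth moments $x=\mathbb E\,y^{\otimes4}$ evolve linearly. This is a problem of the form \eqref{eq:optprob} with $d=\binom{m+3}4$, in which $\X^*$ is the cone of nonnegative quartic forms.

For such a form $\lambda$, put
\begin{equation*}
\alpha=1+\sum_{j=1}^l\pi_j\lambda(v_j),\qquad k=\frac1\alpha\sum_{j=1}^l\pi_j\lambda(v_j)\,b_j.
\end{equation*}
The stage cost plus the expected value of $\lambda$ at the next state equals $\pi_0\lambda(Ay)+\alpha q_k(y,u)$. By \eqref{eq:dq}, the linear feedback $u=k^\top y$ minimizes this over all $u$, for every $y$. So Assumption~\ref{as:least} holds, and the Bellman equation is a quartic analog of the Riccati equation:
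\begin{multline*}
\lambda(y)=\pi_0\lambda(Ay)\\+\alpha\Big(|y|^4-2|y|^2(k^\top y)^2-\tfrac13(k^\top y)^4\Big).
\end{multline*}
The system is stabilizable, for instance, when $A$ and the $v_j$ are small. With rational data a Bellman step takes polynomial time. Theorem~\ref{th:main} then solves every stabilizable instance in polynomial time, given a condition bound, without testing any quartic for nonnegativity. Exactness relies on the special form of the noise, and is not claimed for general fourth-moment problems.

\section{Totally Ordered Problems}

\noindent
Under Assumption~\ref{as:total}, the cone can be removed from the problem itself. By a \textit{generalized SSP} with $n$ states we mean a Bellman equation
\begin{equation}\label{eq:ssp}
J_i=\min_{a\in\Q_i}\Big(c_i(a)+\sum_{j=1}^np_{ij}(a)J_j\Big),\quad i=1,\dots,n,
\end{equation}
with compact action sets and continuous $c_i,p_{ij}\ge0$. It is an ordinary SSP if $\sum_jp_{ij}(a)\le1$ for all $i$ and $a$. Larger sums describe branching. A policy $P=(a_1,\dots,a_n)$ has a cost vector $c_P$, a transition matrix $p_P$ and a total cost $J_P=\sum_tp_P^tc_P$.

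We first show that a total order leaves each block only one direction in which to act.

\begin{proposition}\label{pr:normal}
Let Assumption~\ref{as:total} hold. For each $i$ there are a compact set $\Q_i\subseteq\Pol_i$, a nonzero $k_i\in\X^*$, an affine map $T_i^0$ and continuous functions $r_i,b_i$ such that
\begin{equation}\label{eq:normal}
T_{i,a}\lambda=T_i^0\lambda+k_i\big(r_i(a)+\ip\lambda{b_i(a)}\big),\qquad a\in\Q_i.
\end{equation}
At each $\lambda\in\X^*$, some policy in $\Q=\Q_1\times\dots\times\Q_n$ is greedy.
\end{proposition}

\begin{proof}
Fix a block, drop the index $i$, and identify actions with the same affine map. Fix $x^\circ\in\interior\X$.

Suppose that each of the actions $a$ and $a'$ is least at some interior point of $\X^*$. Put $D=T_{a'}-T_a$ and $\ell(\lambda)=\ip{D\lambda}{x^\circ}$. The function $\ell$ vanishes at some $\lambda^\circ$ on the segment between these two points. On $\X^*$ the map $D$ takes values in $\X^*\cup-\X^*$, where only $0$ is orthogonal to $x^\circ$. Hence $D\lambda^\circ=0$. Since $\lambda^\circ$ is interior, the range of $D$ is a linear subspace contained in $\X^*\cup-\X^*$. The functional $\ip\cdot{x^\circ}$ is injective on this subspace, so
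\begin{equation}\label{eq:rankone}
D\lambda=k\,\ell(\lambda),\qquad k\in\X^*,\quad\ip k{x^\circ}=1.
\end{equation}

Call an action \textit{essential} if it is the only least action at some interior point. The concave function $\min_a\ip{T_a\lambda}{x^\circ}$ is differentiable on a dense subset of $\interior\X^*$. If two actions are least at such a point, then $\ell$ has zero value and zero gradient there, and they coincide by \eqref{eq:rankone}. So an essential action is least at every point of this dense set.

Now let $a,a',a''$ be distinct and essential, with $T_{a'}-T_a=k'\ell'$ and $T_{a''}-T_a=k''\ell''$ as in \eqref{eq:rankone}. Suppose that $k'\ne k''$, so that these vectors are independent. The difference $k'\ell'-k''\ell''$ also has the form \eqref{eq:rankone}, which forces $\ell''$ to be a multiple of $\ell'$. The order of the three actions then depends only on the sign of $\ell'(\lambda)$, and they all tie when $\ell'(\lambda)=0$. At most two of them can be essential, a contradiction.

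Thus one vector $k$ serves for all essential actions. If there is only one such action, choose any nonzero $k\in\X^*$. Let $\Q_i$ be the closure of the set of essential actions. Both claims follow by continuity and compactness.
\end{proof}

\begin{theorem}\label{th:ssp}
Let Assumption~\ref{as:total} hold and let some policy be stabilizing. There are a generalized SSP \eqref{eq:ssp} with the action sets $\Q_i$, and vectors $\mu_0,\dots,\mu_n\in\X^*$, such that the map $\Lambda(J)=\mu_0+\sum_jJ_j\mu_j$ has the following properties:
\begin{itemize}
\item[($i$)] For $P\in\Q$, the conditions $\rho(\A_P)<1$, $\rho(p_P)<1$ and $J_P<\infty$ are equivalent. When they hold, $\lambda_P=\Lambda(J_P)$.
\item[($ii$)] Equation \eqref{eq:ssp} has a unique solution $J_*\ge0$, and $\lambda_*=\Lambda(J_*)$. Totally asynchronous value iteration for \eqref{eq:ssp} converges to $J_*$ from any nonnegative start.
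\item[($iii$)] If every $P\in\Q$ is stabilizing, then \eqref{eq:ssp} can be chosen to be an ordinary SSP.
\end{itemize}
\end{theorem}

\begin{proof}
Define
\begin{equation*}
\beta_i(a,\lambda)=\ip\lambda{b_i(a)}-\min_{a'\in\Q_i}\ip\lambda{b_i(a')}\ge0.
\end{equation*}
By \eqref{eq:normal}, there is a positively homogeneous map $S$, independent of $P$, such that
\begin{equation}\label{eq:S}
\A_P^*\lambda=S\lambda+\sum_ik_i\,\beta_i(a_i,\lambda),\qquad P\in\Q.
\end{equation}
For each $\lambda$ some $P\in\Q$ makes the sum vanish, so $S$ preserves $\X^*$. Put $k_0=s$. By Propositions~\ref{pr:basic} and~\ref{pr:normal} we may take $P_*\in\Q$, and induction gives $0\preceq S^tk_j\preceq(\A_{P_*}^*)^tk_j$. For $j=0,\dots,n$, the series
\begin{equation*}
\mu_j=\sum_{t=0}^\infty S^tk_j,\qquad p_{ij}(a)=\sum_{t=0}^\infty\beta_i(a,S^tk_j)
\end{equation*}
therefore converge geometrically, uniformly in $a$. Set
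\begin{equation*}
c_i(a)=r_i(a)-\min_{\Q_i}r_i+p_{i0}(a)\ge0.
\end{equation*}
Summing \eqref{eq:S} over $\lambda=S^tk_j$, $t\ge0$, gives
\begin{equation}\label{eq:inter}
\mu_j-\A_P^*\mu_j=k_j-\sum_{i=1}^nk_i\,p_{ij}(a_i).
\end{equation}
Also, $h(P)=k_0+\sum_ik_i(r_i(a_i)-\min_{\Q_i}r_i)$. Together these show that, for all $P\in\Q$ and $J\in\R^n$,
\begin{equation}\label{eq:resid}
T_P\Lambda(J)-\Lambda(J)=\sum_{i=1}^nk_i\,(c_P+p_PJ-J)_i.
\end{equation}

($i$): Let $P$ be stabilizing. Put $x=(I-\A_P)^{-1}x^\circ\in\interior\X$ and $y_i=\ip{k_i}x>0$. Pairing \eqref{eq:inter} with $x$ gives $(y-p_P^\top y)_j=\ip{\mu_j}{x^\circ}>0$. Hence $\rho(p_P)<1$, which in turn makes $J_P$ finite. If $J_P$ is finite, then $J_P=c_P+p_PJ_P$, so $\Lambda(J_P)\in\X^*$ is a fixed point of $T_P$ by \eqref{eq:resid}. Then $P$ is stabilizing by \eqref{eq:stein}, and $\lambda_P=\Lambda(J_P)$.

($ii$): Let $\widehat T$ be the monotone, continuous operator on the right of \eqref{eq:ssp}. The iterates $\widehat T^t0$ increase and are bounded by each finite $J_P$. They converge to a fixed point $J_*$ with $J_*\le J_P$ for all $P\in\Q$. A minimizing policy $P'$ at $J_*$ has $J_{P'}\le J_*$. So $J_{P'}=J_*$, and $\rho(p_{P'})<1$ by ($i$). Moreover,
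\begin{equation*}
\lambda_*\preceq\lambda_{P'}=\Lambda(J_*)\preceq\Lambda(J_{P_*})=\lambda_*.
\end{equation*}
For $C>0$ put $\xi=C(I-p_{P'})^{-1}\one$. Then
\begin{equation*}
J_*\le\widehat T^t(J_*+\xi)\le J_*+p_{P'}^t\xi\le J_*+\xi.
\end{equation*}
The boxes $[\widehat T^t0,\widehat T^t(J_*+\xi)]$ are thus nested and shrink to $J_*$, and $\widehat T$ maps each into the next. For large $C$, the first box contains any given $J\ge0$. This proves uniqueness. These are also the hypotheses of the asynchronous convergence theorem \cite[Sec.~6.2]{bertsekas89}. It gives convergence whenever each component is updated infinitely often and outdated values are eventually discarded.

($iii$): We use the scaling of \cite{veinott69}. Choose $P$ in the compact set $\Q$ to maximize $\one^\top\xi$, where $\xi=(I-p_P)^{-1}\one$. Then $1+\sum_jp_{ij}(a)\xi_j\le\xi_i$ for all $i$ and $a$, since otherwise switching to $a$ would increase $\one^\top\xi$. Replacing $(k_i,r_i,b_i)$ by $(\xi_ik_i,r_i/\xi_i,b_i/\xi_i)$ turns $p_{ij}$ into $p_{ij}\xi_j/\xi_i$. The new row sums are less than one.
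\end{proof}

\begin{remark}
Theorem~\ref{th:ssp} gives a distributed iteration on every cone, in which each block stores a single number. It is a structural statement. The weights $p_{ij}$ are defined by infinite series and need not be sparse, and we make no claim about the cost of computing them.
\end{remark}

\section{Conclusions}

\noindent
For stabilizable problems of the form \eqref{eq:optprob}, the least element property that makes the value function linear also makes it computable. Given a condition bound, polynomially many exact Bellman steps suffice on any proper cone, including cones that are intractable or unknown. A search for new efficiently solvable classes can therefore concentrate on the one-step minimization. Under the total order condition, every such class has the Bellman equation of a generalized SSP with one state per block.

The polynomial in Theorem~\ref{th:main} has high degree, and the algorithm is centralized and not intended for practical use. A faster method, and a version that tolerates errors in the Bellman steps, remain to be found.

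\begin{thebibliography}{99}

\bibitem{bertsekas91}
D.~P. Bertsekas and J.~N. Tsitsiklis, ``An analysis of stochastic shortest path problems,'' \emph{Math. Oper. Res.}, vol.~16, no.~3, 1991.

\bibitem{kalman60}
R.~E. Kalman, ``Contributions to the theory of optimal control,'' \emph{Bol. Soc. Mat. Mexicana}, vol.~5, no.~2, 1960.

\bibitem{todorov06}
E.~Todorov, ``Linearly-solvable Markov decision problems,'' in \emph{Advances in Neural Information Processing Systems}, 2006.

\bibitem{rantzer22}
A.~Rantzer, ``Explicit solution to Bellman equation for positive systems with linear cost,'' in \emph{Proc. IEEE CDC}, 2022.

\bibitem{pates24}
R.~Pates and A.~Rantzer, ``Optimal control on positive cones,'' arXiv:2407.18774, 2024.

\bibitem{li25}
Y.~Li and D.~Bertsekas, ``Semilinear dynamic programming: Analysis, algorithms, and certainty equivalence properties,'' arXiv:2501.04668, 2025.

\bibitem{alahdab26}
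M.~Al~Ahdab and J.~Leth, ``Risk-sensitive stochastic optimal control on positive cones,'' arXiv:2611.06887, 2026.

\bibitem{ohlin25}
D.~Ohlin, R.~Pates, and M.~Arcak, ``On exact solutions to the linear Bellman equation,'' arXiv preprint, June 2025.

\bibitem{fearnley10}
J.~Fearnley, ``Exponential lower bounds for policy iteration,'' in \emph{Proc. ICALP}, 2010.

\bibitem{hollanders12}
R.~Hollanders, J.-C. Delvenne, and R.~M. Jungers, ``The complexity of policy iteration is exponential for discounted Markov decision processes,'' in \emph{Proc. IEEE CDC}, 2012.

\bibitem{murty87}
K.~G. Murty and S.~N. Kabadi, ``Some NP-complete problems in quadratic and nonlinear programming,'' \emph{Math. Program.}, vol.~39, 1987.

\bibitem{gls88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{papadimitriou08}
C.~H. Papadimitriou and T.~Roughgarden, ``Computing correlated equilibria in multi-player games,'' \emph{J. ACM}, vol.~55, no.~3, 2008.

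\bibitem{nemirovski10}
A.~Nemirovski, S.~Onn, and U.~G. Rothblum, ``Accuracy certificates for computational problems with convex structure,'' \emph{Math. Oper. Res.}, vol.~35, no.~1, 2010.

\bibitem{daskalakis25}
C.~Daskalakis, G.~Farina, M.~Fishelson, C.~Pipis, and J.~Schneider, ``Efficient learning and computation of linear correlated equilibrium in general convex games,'' in \emph{Proc. ACM STOC}, 2025.

\bibitem{karmarkar84}
N.~Karmarkar, ``A new polynomial-time algorithm for linear programming,'' \emph{Combinatorica}, vol.~4, no.~4, 1984.

\bibitem{yamnitsky82}
B.~Yamnitsky and L.~A. Levin, ``An old linear programming algorithm runs in polynomial time,'' in \emph{Proc. IEEE FOCS}, 1982.

\bibitem{ohlin24}
D.~Ohlin, A.~Rantzer, and E.~Tegling, ``Heuristic search for linear positive systems,'' arXiv preprint, 2024.

\bibitem{morris89}
W.~D. Morris and J.~Lawrence, ``Geometric properties of hidden Minkowski matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~10, no.~2, 1989.

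\bibitem{banerjee05}
A.~Banerjee, X.~Guo, and H.~Wang, ``On the optimality of conditional expectation as a Bregman predictor,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~7, 2005.

\bibitem{reznick92}
B.~Reznick, ``Sums of even powers of real linear forms,'' \emph{Mem. Amer. Math. Soc.}, vol.~96, no.~463, 1992.

\bibitem{bertsekas89}
D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice-Hall, 1989.

\bibitem{veinott69}
A.~F. Veinott, ``Discrete dynamic programming with sensitive discount optimality criteria,'' \emph{Ann. Math. Statist.}, vol.~40, no.~5, 1969.

\end{thebibliography}

\end{document}
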